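# Sharp Large Margin Bounds for Boltzmann Machines of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Large margin Boltzmann machines replace an intractable likelihood by a sum of hinge losses, one for each unit. Miao and Rao justified this with a bound whose remainder is at most $K\log2+4\|\mathbf w\|_1$, for $K$ units and weights $\mathbf w$. This estimate does not improve with the margin $\gamma$, and it can grow much faster than $K$. In this paper, we determine how small the remainder can be. Over all machines whose energy has Hessian norm at most $\lambda$, with any number of units and cliques of any size, the optimal remainder per unit is $(1+o(1))\frac12e^{-4\gamma}(e^{4\lambda}-1)$ as $\gamma\to\infty$. At every margin, we determine it up to a factor of four in $\lambda$. The proof rests on a decoupling inequality whose constants do not depend on the clique size. It also shows that the pseudolikelihood approximates the likelihood to second order, from both sides. Finally, we derive a generalization bound with a spectral threshold and a fast rate.

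## 1 Introduction

Boltzmann machines [Hinton and Sejnowski, 1983] are among the oldest probabilistic models in machine learning. Their likelihood contains a partition function, which is intractable on general graphs.

One response is to bound the partition function from above, using tree-reweighted [Wainwright *et al.*, 2005], log-determinant [Wainwright and Jordan, 2006] or quantum entropy relaxations [Beyler and Bach, 2024]. Each evaluation then requires a global optimization. Another response is to use a local objective, such as the pseudolikelihood [Besag, 1975] or the pseudo-max loss [Sontag *et al.*, 2010]. These are cheap, but do not by themselves bound the likelihood. Miao and Rao [2009, Theorem 3.2] connected the two approaches through the inequality

$$-\log\Pr(\mathbf v|\mathbf w)\le 2\sum_i\xi_i+Kb+R(\mathbf w),\qquad b=\log(1+e^{-2\gamma}),\tag{1}$$

where $\xi_i$ is the hinge loss of unit $i$ at margin $\gamma>0$ and $R(\mathbf w)<K\log2+4\|\mathbf w\|_1$. A later version [Miao and Rao, 2010] uses an unspecified multiple of a weight norm. However, $-\log\Pr(\mathbf v|\mathbf w)\le K\log2+2\|\mathbf w\|_1$ always holds. A much smaller remainder is needed before (1) shows that a small hinge loss forces a high likelihood.

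In this paper, we find such a remainder. Our contributions are the following. (1) We prove Equation 1, for cliques of any size, with a remainder of order $Ke^{-4\gamma}$ at any fixed Hessian norm. The known spectral argument gives order $Ke^{-2\gamma}$. (2) We show that the leading constant is optimal: at large margins, higher-order cliques are asymptotically no worse than disjoint pairs. (3) We show that at large margins the log pseudolikelihood approximates the log likelihood with exponentially small relative error, uniformly in the size and order of the machine. (4) We strengthen the generalization guarantee of [Miao and Rao, 2009, Theorem 4.4], using a one-pass learner.

## 2 Boltzmann Machines

We allow cliques of any size. The *order* of a machine is its largest clique size.

**Definition 2.1.** A *Boltzmann machine* (BM) with cliques $C_j\subseteq\{1,\dots,K\}$ is the distribution on $\{-1,1\}^K$ given by

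$$\Pr(\mathbf v|\mathbf w)=\frac{e^{H(\mathbf v)}}{Z(\mathbf w)},\qquad H=\sum_jw_jf_j,\qquad f_j=\prod_{i\in C_j}v_i.$$

We regard $H$ as a multilinear polynomial on $[-1,1]^K$. The *margin* of unit $i$ is $m_i=v_i\partial_iH(\mathbf v)=\sum_{j:i\in C_j}w_jf_j$, and its hinge loss is $\xi_i=[\gamma-m_i]_+$. A matrix $D=\mathrm{diag}(D_1,\dots,D_K)$ is a *curvature bound* if

$$-D\preceq\nabla^2H(\mathbf u)\preceq D\quad\text{for all }\mathbf u\in\{-1,1\}^K.$$

By multilinearity, the Hessian at any point of $[-1,1]^K$ is an average of its values at the vertices. A curvature bound therefore holds on the whole solid cube. It places no restriction on the biases.

Diagonal dominance shows that $D_i=\sum_{j:i\in C_j}(|C_j|-1)|w_j|$ is always a curvature bound, though it may be far from the best. For a pairwise machine with coupling matrix $W$, one can also take $D=\|W\|_{\rm op}I$.

### 2.1 Relationship to the Pseudolikelihood

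Given the other units, unit $i$ differs from $v_i$ with probability $q_i=(1+e^{2m_i})^{-1}$. The pseudolikelihood is $\mathrm{PL}(\mathbf v)=\prod_i(1-q_i)$. Its error

$$\Gamma(\mathbf v)=\log\mathrm{PL}(\mathbf v)-\log\Pr(\mathbf v|\mathbf w)$$

is the logarithm of an exponential moment. Below, $\circ$ denotes the entrywise product.

**Remark 2.2.** Let $g(\mathbf s)=H(\mathbf v-2\mathbf v\circ\mathbf s)-H(\mathbf v)+2\langle\mathbf m,\mathbf s\rangle$ on $[0,1]^K$. Then $g$ is multilinear, $g(0)=0$, $\nabla g(0)=0$ and $-4D\preceq\nabla^2g\preceq4D$. If the $X_i$ are independent Bernoulli($q_i$) variables, then

$$\Gamma(\mathbf v)=\log\mathbb E\,e^{g(X)}.$$

*Proof.* The properties of $g$ follow from the chain rule and $v_i^2=1$. Indexing configurations by the set of units flipped from $\mathbf v$ gives

$$\frac1{\Pr(\mathbf v|\mathbf w)}=\sum_{\mathbf s\in\{0,1\}^K}e^{g(\mathbf s)-2\langle\mathbf m,\mathbf s\rangle}=\prod_i(1+e^{-2m_i})\cdot\mathbb E\,e^{g(X)}.\tag{2}$$

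The product equals $1/\mathrm{PL}(\mathbf v)$. □

Taylor's formula gives $|g(\mathbf s)|\le2\sum_iD_is_i^2$, and hence the first-order bound

$$\Gamma(\mathbf v)\le\sum_i\log\big(1+q_i(e^{2D_i}-1)\big).\tag{3}$$

This argument is known. For pairwise machines, the energy comparison behind it appears, for example, in [arXiv:2612.32699, Eq. 5.20]. The right side of (3) is linear in small $q_i$, so it is as large in order as $-\log\mathrm{PL}(\mathbf v)$ itself. We will replace $q_i$ by $q_i^2$.

## 3 Sharp Bounds for Large Margin Boltzmann Machines

We need two lemmas. The first handles quadratic forms. It is a short consequence of the Hubbard–Stratonovich transform and the following Gaussian Brascamp–Lieb inequality [Chen *et al.*, 2015, Theorem 1(i)]. If $G$ is a centered Gaussian vector with covariance $\Sigma\preceq2\,\mathrm{diag}(\Sigma)$, and the $F_i\ge0$ are measurable, then

$$\mathbb E\prod_iF_i(G_i)\le\prod_i\big(\mathbb EF_i(G_i)^2\big)^{1/2}.\tag{4}$$

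A prime on a random variable denotes an independent copy.

**Lemma 3.1.** *Let $A$ be symmetric with zero diagonal, and let $\Delta$ be diagonal with $-\Delta\preceq A\preceq\Delta$. Let $U,V$ be independent vectors, each with independent bounded coordinates. Then*

$$\mathbb Ee^{\frac12U^\top AU}\le\prod_i\big(\mathbb Ee^{\Delta_iU_iU_i'}\big)^{1/2},\tag{5}$$

$$\mathbb Ee^{U^\top AV}\le\prod_i\big(\mathbb Ee^{\Delta_iU_iU_i'}\;\mathbb Ee^{\Delta_iV_iV_i'}\big)^{1/2}.\tag{6}$$

*Proof.* If $\Delta_i=0$, row $i$ of $A$ vanishes and we may drop that coordinate. Let $G$ be centered Gaussian with covariance $\Sigma=\Delta+A$. Then $0\preceq\Sigma\preceq2\Delta=2\,\mathrm{diag}(\Sigma)$. Put $F_i(z)=\mathbb Ee^{zU_i-\Delta_iU_i^2/2}$. Integrating over $G$ first gives

$$\mathbb E\prod_iF_i(G_i)=\mathbb Ee^{\frac12U^\top AU},\qquad\mathbb EF_i(G_i)^2=\mathbb Ee^{\Delta_iU_iU_i'}.$$

So (4) gives (5). By polarization, $2|x^\top Ay|\le x^\top\Delta x+y^\top\Delta y$. We can therefore apply (5) to the vector $(U,V)$, the matrix $\begin{pmatrix}0&A\\A&0\end{pmatrix}$ and the diagonal matrix $\Delta\oplus\Delta$. This gives (6). □

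The Gaussian transform applies only to quadratic energies. The second lemma lets us reach higher orders. It replaces a polynomial of any degree by its gradient, at the cost of a factor

$$\beta_n=1+1/n$$

that can be made close to one. Let $J_t$ be an independent random set that contains each index independently with probability $t$. Write $X^t=X\circ\mathbf 1_{J_t}$.

**Lemma 3.2.** *Let $X$ have independent Bernoulli coordinates with means in $(0,1)$, and let $f$ be multilinear with $f(0)=0$. Let $U$ be a sum of $n\ge1$ independent copies of $X$, independent of $X^t$. Then*

$$\log\mathbb Ee^{f(X)}\le\frac1{n+1}\int_0^1\log\mathbb E\exp\big(\beta_n\langle U,\nabla f(X^t)\rangle\big)\,dt.$$

*Proof.* Let $\pi=\bigotimes_i\pi_i$ be the law of $X$. Let $Y$ have law $\nu\propto e^f\pi$, and put $I=\mathrm{KL}(\nu\|\pi)$. Then $\log\mathbb Ee^{f(X)}=\mathbb Ef(Y)-I$. We write both terms as integrals over $t$.

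We have $f(y)=\int_0^1\langle y,\nabla f(ty)\rangle dt$, and multilinearity gives $\nabla f(ty)=\mathbb E\nabla f(y\circ\mathbf 1_{J_t})$. Hence

$$\mathbb Ef(Y)=\int_0^1\sum_i\mathbb E\big[Y_i\,\partial_if(Y^t)\big]dt.\tag{7}$$

For a set $J$, let $I_i(J)$ be the expected divergence from $\pi_i$ of the conditional law of $Y_i$ given $Y_{J\setminus\{i\}}$. Order the coordinates by independent uniform times in $[0,1]$, and apply the chain rule for relative entropy in that order. If $i$ has time $t$, its predecessors are distributed as $J_t\setminus\{i\}$. Hence

$$I=\int_0^1\sum_i\mathbb E\,I_i(J_t)\,dt.\tag{8}$$

We now use the entropy inequality $\mathbb E_\mu h\le\mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^h$ twice. Let $\psi_i(z)=\log\mathbb Ee^{zX_i}$. For fixed $J_t$, the value $\partial_if(Y^t)$ depends only on $Y_{J_t\setminus\{i\}}$. Applying the inequality to the conditional law of $Y_i$ and averaging gives

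$$\beta_n\mathbb E\big[Y_i\,\partial_if(Y^t)\big]\le\mathbb EI_i(J_t)+\mathbb E\psi_i\big(\beta_n\partial_if(Y^t)\big).$$

Next apply it to $\nu$ and $\pi$ with $J_t$ fixed, and average over $J_t$ using the concavity of the logarithm:

$$n\sum_i\mathbb E\psi_i\big(\beta_n\partial_if(Y^t)\big)\le I+\log\mathbb E\exp\Big(n\sum_i\psi_i\big(\beta_n\partial_if(X^t)\big)\Big).$$

Integrating out $U$ shows that the last term is the integrand in the lemma. Call it $Q(t)$. Combining the two displays with (7) and (8), we get

$$\beta_n\mathbb Ef(Y)\le I+\frac In+\frac1n\int_0^1Q(t)\,dt.$$

Divide by $\beta_n$ and subtract $I$. □

Our bounds are expressed through the function

$$r(q,a)=\tfrac12\log\big(1+q^2(e^{4a}-1)\big),\qquad a\ge0.$$

This is half the log moment generating function of a Bernoulli($q^2$) variable at $4a$. It is therefore convex in $a$, and $2aq^2\le r(q,a)\le2a$.

**Theorem 3.3.** *For every BM with curvature bound $D$ and every configuration $\mathbf v$,*

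$$\big|\log\Pr(\mathbf v|\mathbf w)-\log\mathrm{PL}(\mathbf v)\big|\le\sum_ir(q_i,cD_i),$$

*where we may take*

*(a) $c=4$, with no further assumption;*

*(b) $c=(1+1/n)^3$, for any integer $n\ge1$ such that $m_i\ge2(n+1)^2D_i+\log(2n+2)$ for all $i$;*

*(c) $c=1$, if the machine is pairwise.*

*Proof.* By Jensen's inequality and multilinearity,

$$\Gamma\ge\mathbb Eg(X)=g(q_1,\dots,q_K)\ge-2\sum_iD_iq_i^2\ge-\sum_ir(q_i,D_i).$$

It remains to bound $\Gamma$ from above. In case (c), $g$ is a quadratic form with zero diagonal, so (5) with $\Delta=4D$ gives the result.

For (a) and (b), we apply Lemma 3.2 twice. The first application gives

$$\Gamma\le\frac1{n+1}\int_0^1\log\mathbb Ee^{f_U(X^t)}dt,\qquad f_U(z)=\beta_n\langle U,\nabla g(z)\rangle,$$

where $U_i\sim\mathrm{Bin}(n,q_i)$.

Fix $t>0$ and an integer $k=k(t)\ge n$. Given $U$, the function $f_U$ is multilinear, and $f_U(0)=0$ because $\nabla g(0)=0$. The vector $X^t$ has independent Bernoulli($tq_i$) coordinates. Lemma 3.2 with $k$ copies, followed by Jensen's inequality in the integration variable, gives

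$$\mathbb E\big[e^{f_U(X^t)}\,\big|\,U\big]\le\Big(\int_0^1\mathbb E\big[e^{\beta_n\beta_kU^\top\nabla^2g(X^{st})V}\,\big|\,U\big]ds\Big)^{1/(k+1)}.$$

Here $V_i\sim\mathrm{Bin}(k,tq_i)$, and $U$, $V$, $X^{st}$ are independent.

Average over $U$, moving the expectation inside the concave power. Once we condition on $X^{st}$, the exponent is a fixed bilinear form in $U$ and $V$. Since $\beta_k\le\beta_n$, inequality (6) applies with $\Delta_i=a_i:=4\beta_n^2D_i$. Write $\Psi(k,p,a)=\log\mathbb Ee^{aSS'}$ for $S\sim\mathrm{Bin}(k,p)$. We obtain

$$\Gamma\le\frac1{n+1}\int_0^1\frac1{k(t)+1}\sum_i\frac{\Psi(n,q_i,a_i)+\Psi(k(t),tq_i,a_i)}2\,dt.\tag{9}$$

The order of the machine no longer appears.

*Case (a).* Take $n=k=1$. Both values of $\Psi$ are at most $2r(q_i,4D_i)$, so $\Gamma\le\frac12\sum_ir(q_i,4D_i)$.

*Case (b).* Take $k(t)=\min(\lfloor n/t\rfloor,n^2)$. Then $n\le k(t)\le n^2$ and $tk(t)\le n$. Moreover,

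$$\int_0^1\frac{dt}{k(t)+1}\le\int_0^1\max\Big(\frac tn,\frac1{n^2}\Big)dt=\frac{1+n^{-2}}{2n}\le\frac{n+1}{2n^2}.\tag{10}$$

Each of the two binomial variables for unit $i$ in (9) satisfies $S\le n^2$ and $\Pr(S=l)\le(nq_i)^l/l!$. For $1\le l,h\le n^2$, we have $lh-1\le n^2(l-1)+n^2(h-1)$. Summing a geometric series then gives

$$e^{a_ilh}-1\le lh\,e^{a_i(lh-1)}(e^{a_i}-1)\le(e^{a_i}-1)\,le^{a_in^2(l-1)}\,he^{a_in^2(h-1)}.$$

Put $x_i=q_i^2(e^{a_i}-1)$ and $z_i=q_ie^{a_in^2}$. Both values of $\Psi$ are at most

$$\mathbb Ee^{a_iSS'}-1\le(e^{a_i}-1)\Big(\sum_{l\ge1}\frac{(nq_i)^le^{a_in^2(l-1)}}{(l-1)!}\Big)^2=n^2x_ie^{2nz_i}.$$

With (9) and (10), this gives $\Gamma\le\frac12\sum_ix_ie^{2nz_i}$.

Since $q_i\le e^{-2m_i}$ and $a_in^2=4(n+1)^2D_i$, the margin assumption gives $x_i\le z_i\le(2n+2)^{-2}$. In particular, $e^{(2n+1)z_i}\le e^{1/(n+1)}\le\beta_n$. Using $x\le e^x\log(1+x)$, we conclude that

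$$\tfrac12x_ie^{2nz_i}\le\tfrac12\beta_n\log(1+x_i)=\beta_n\,r(q_i,\beta_n^2D_i)\le r(q_i,\beta_n^3D_i).$$

The last step uses convexity and $r(q_i,0)=0$. □

We can now prove the main result, which makes no assumption on the margins of $\mathbf v$. Let $R^*(\gamma,\lambda)$ be the least number such that (1) holds with $R=KR^*(\gamma,\lambda)$ for every configuration of every BM with curvature bound $\lambda I$, of any size and order.

**Theorem 3.4.** *Let $q=(1+e^{2\gamma})^{-1}$. For every BM with curvature bound $D$ and every $\mathbf v$,*

$$-\log\Pr(\mathbf v|\mathbf w)\le2\sum_i\xi_i+Kb+\frac12\sum_i\log\big(1+q^2(e^{4cD_i}-1)\big).\tag{11}$$

*Here $c=4$ is always valid. The value $c=(1+1/n)^3$ is valid if $\gamma\ge2(n+1)^2\max_iD_i+\log(2n+2)$, and $c=1$ is valid for pairwise machines. No $c<1$ is valid in general, at any margin. For all $\gamma,\lambda>0$,*

$$r(q,\lambda)\le R^*(\gamma,\lambda)\le r(q,c\lambda),\qquad c=\min\Big\{4,\;1+O\Big(\sqrt{\tfrac{1+\lambda}\gamma}\Big)\Big\},\tag{12}$$

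*with an absolute implied constant. In particular, for fixed $\lambda$ and $\gamma\to\infty$,*

$$R^*(\gamma,\lambda)=\big(1+O_\lambda(\gamma^{-1/2})\big)\,\tfrac12e^{-4\gamma}(e^{4\lambda}-1).$$

*Proof.* Substituting $m_i\ge\gamma-\xi_i$ into (2) gives

$$\frac1{\Pr(\mathbf v|\mathbf w)}\le e^{2\sum_i\xi_i}\sum_{\mathbf s}e^{g(\mathbf s)-2\gamma\sum_is_i}.$$

Consider the machine with energy $H(\mathbf u)+\sum_i(\gamma-m_i)v_iu_i$. It has the same $g$ and the same curvature bound, and all its margins at $\mathbf v$ equal $\gamma$. By (2), the last sum is the reciprocal of the probability it assigns to $\mathbf v$. Theorem 3.3 bounds the logarithm of this sum by $Kb+\sum_ir(q,cD_i)$, which proves (11).

For the upper bound in (12), take the largest $n\ge1$ with $2(n+1)^2(1+\lambda)\le\gamma$. Use $c=4$ if there is none, or if $(1+1/n)^3>4$.

For the lower bound, take $K/2$ disjoint pairs with couplings $\lambda$ and biases $\gamma-\lambda$. At $\mathbf v=\mathbf 1$, every margin equals $\gamma$ and every $\xi_i$ is zero, while

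$$-\log\Pr(\mathbf 1|\mathbf w)=\frac K2\log\big(1+2e^{-2\gamma}+e^{4\lambda-4\gamma}\big)=Kb+Kr(q,\lambda).$$

This also excludes $c<1$. The asymptotic formula follows from (12). □

Both halves of the curvature assumption are needed.

**Remark 3.5.** If only $\nabla^2H\preceq\lambda I$ is assumed, then (3) still holds with $D_i=\lambda$, and its value per unit cannot be improved.

*Proof.* The derivation of (3) used only the upper bound. Let $\boldsymbol\epsilon\in\{-1,1\}^K$ have sum zero, and take $W=\lambda(I-\boldsymbol\epsilon\boldsymbol\epsilon^\top)$. Choose biases so that all margins at $\mathbf 1$ equal $\gamma$. On $\{0,1\}^K$ we have $g(\mathbf s)=2\lambda\sum_is_i-2\lambda\langle\boldsymbol\epsilon,\mathbf s\rangle^2$.

After tilting by the first term, $\langle\boldsymbol\epsilon,X\rangle$ is the difference of two i.i.d. binomials on $K/2$ trials. It vanishes with probability at least $1/(K/2+1)$. Hence $\Gamma\ge K\log(1+q(e^{2\lambda}-1))-\log(K/2+1)$. □

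Given $N$ samples, Theorem 3.4 leads to the following training problem.

**Optimization Problem 3.6.**

$$\begin{aligned}\min_{\mathbf w,D,\xi}\quad&\frac2N\sum_{i,l}\xi_{il}+\sum_ir(q,cD_i)\\ \text{subject to}\quad&m_i(\mathbf v_l)\ge\gamma-\xi_{il},\quad\xi_{il}\ge0,\\&D\text{ is a curvature bound for }\mathbf w.\end{aligned}$$

The problem is convex. With $c=4$, or $c=1$ for pairwise machines, its objective plus $Kb$ bounds the average negative log likelihood. For pairwise machines, the last constraint consists of two linear matrix inequalities. At higher orders, we do not claim that the best $D$ can be computed efficiently, but any convex sufficient condition may be substituted.

### 3.1 Relation to Other Bounds

*The original bound.* For pairwise machines, the choice $D_i=\sum_k|W_{ik}|$ makes the remainder in (11) at most $4\sum_{i<k}|W_{ik}|$. This improves the estimate of Miao and Rao on every such machine. When there are large cliques, their estimate can be the smaller one, and one may take the minimum.

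The gain is greatest on dense machines. Fix $d\ge2$ and give every $d$-subset an independent random weight $\pm K^{-(d-1)/2}$. For a vertex $\mathbf u$ and a unit vector $x$, the form $x^\top\nabla^2H(\mathbf u)x$ is a Rademacher sum with variance at most $d^2/K$. Hoeffding's inequality, with a union bound over the vertices and a $1/4$-net of the sphere, gives $\lambda=O_d(1)$ with high probability. Then $\|\mathbf w\|_1$ has order $K^{(d+1)/2}$, while our remainder is $O_d(Ke^{-4\gamma})$.

*Convex relaxations.* Take $d=2$ in this example, with biases that make all margins at $\mathbf v$ equal to $\gamma$. Theorem 3.3 gives $-\log\Pr(\mathbf v|\mathbf w)=Kb\,(1+O(e^{-2\gamma}))$.

For fixed $\gamma$, the tree-reweighted bound on this quantity is $\Omega(K^{3/2})$. Indeed, $H(\mathbf v)=O(K)$, while the relaxation admits uniform node marginals with every edge satisfied. The log-determinant bound is at least $\frac K2\log(\pi e/6)$ at every margin, as one sees by evaluating it at the point mass on $\mathbf v$. These relaxations can be better on other instances. The tree-reweighted bound, for example, is exact on trees.

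*Concentration and decoupling.* Terms quadratic in the $q_i$ appear in sparse Hanson–Wright inequalities [Zhou, 2015; He *et al.*, 2024]. Zhou's exponential moment bound for Bernoulli quadratic forms requires small absolute row sums. Dai *et al.* [2026] treat sparse chaoses of higher degree, with constants that depend on the degree. Götze and Sambale [2016] prove concentration from bounds on a discrete Hessian. To our knowledge, these results do not give the sharp leading constant uniformly in the degree at arbitrary coupling strength.

The case $n=1$ of Lemma 3.2 is related to the exponential inequalities of de la Peña [1994] and Bobkov and Götze [1999]. Replacing a polynomial by its gradient also underlies the one-block decoupling of O'Donnell and Zhao [2015], whose constants grow with the degree. The chain rule in a random order follows Radhakrishnan [1997]. The sharp constant in Theorem 3.4 comes from using many copies and matching their number to $t$.

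## 4 Prediction Error and Generalization Bound

Curvature also controls prediction. Consider a conditional BM with features $f_j=\phi_j(\mathbf x)\prod_{i\in C_j}y_i$ and order $d$. Let

$$L_\gamma(\mathbf x,\mathbf y,\mathbf w)=\sum_i[\gamma-m_i]_+,\qquad\mathcal L_\gamma(\mathbf w)=\mathbb EL_\gamma(\mathbf x,\mathbf y,\mathbf w).$$

Let $\rho(\mathbf w)$ be the least $\rho\ge0$ such that

$$\langle\mathbf y-\mathbf y',\nabla H(\mathbf y)-\nabla H(\mathbf y')\rangle\le\rho\|\mathbf y-\mathbf y'\|^2$$

for all inputs and all $\mathbf y,\mathbf y'\in\{-1,1\}^K$. This is a convex function of $\mathbf w$. We write $d_H$ for the number of differing labels.

**Theorem 4.1.** *If $\hat{\mathbf y}$ minimizes $L_\gamma(\mathbf x,\cdot,\mathbf w)$, then for every $\mathbf y$,*

$$(\gamma-\rho(\mathbf w))\,d_H(\hat{\mathbf y},\mathbf y)\le L_\gamma(\mathbf x,\mathbf y,\mathbf w).$$

*Proof.* Let $S$ be the set of differing labels. Then

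$$\sum_{i\in S}\big(m_i(\mathbf y)+m_i(\hat{\mathbf y})\big)=\tfrac12\langle\mathbf y-\hat{\mathbf y},\nabla H(\mathbf y)-\nabla H(\hat{\mathbf y})\rangle\le2\rho|S|.$$

Hence $2L_\gamma(\mathbf y)\ge L_\gamma(\mathbf y)+L_\gamma(\hat{\mathbf y})\ge2(\gamma-\rho)|S|$. □

Miao and Rao use the threshold $[\gamma-\rho_1]_+$, where $\rho_1=\max_i\sum_{j:i\in C_j,|C_j|\ge2}|w_j|\sup|f_j|$. The threshold $[\gamma-\rho]_+$ is never smaller.

**Remark 4.2.** We have $\rho\le\rho_1$. If $\nabla^2H\preceq\lambda I$ for all inputs, then also $\rho\le\lambda$.

*Proof.* Each differing label adds at most $4\rho_1$ to the inner product and exactly $4$ to the squared distance. For the second claim, integrate the Hessian along the segment from $\mathbf y'$ to $\mathbf y$. □

In the dense example of Section 3.1, $\rho=O_d(1)$, while $\rho_1$ has order $K^{(d-1)/2}$.

The margins are linear in the weights: $\mathbf m=\Phi\mathbf w$, where $\Phi_{ij}=f_j\mathbf 1(i\in C_j)$. Let $\sigma$ be the supremum of $\|\Phi\|_{\rm op}$ over examples. Cauchy–Schwarz gives

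$$\sigma^2\le d\,\sup\max_i\sum_{j:i\in C_j}f_j^2.$$

This is at most $dB^2$ under the assumption $\sum_jf_j^2\le B^2$ of Miao and Rao.

**Lemma 4.3.** *Let $\|\mathbf w\|\le\Lambda$, $\gamma'\in[\gamma/2,\gamma]$ and $M=12\sigma^2\Lambda^2/\gamma$. For a random example, $L=L_{\gamma'}(\mathbf x,\mathbf y,\mathbf w)$ satisfies*

$$\log\mathbb Ee^{s(L-\mathbb EL)}\le s^2M\,\mathbb EL\qquad\text{for }|s|\le1/M.$$

*Proof.* We have $|L-K\gamma'|\le\sum_i|m_i|\le\sqrt K\sigma\Lambda$. If $\sqrt K\gamma'\le2\sigma\Lambda$, then $0\le L\le M$, and the claim follows from $e^z\le1+z+z^2$ for $|z|\le1$. Otherwise $L\ge K\gamma/4$, and Hoeffding's lemma gives the bound $s^2K\sigma^2\Lambda^2/2\le s^2M\,\mathbb EL$. □

Let $\mathcal W$ be a closed convex set that contains $0$ and lies in the ball of radius $\Lambda$ about $0$. Fix $T\in(0,\gamma]$ and $\kappa\in(0,\frac12]$, and put $\eta=\kappa T$. Starting from $\mathbf w_1=0$, make one pass over $N$ i.i.d. examples:

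$$\mathbf w_{l+1}=\mathrm{Proj}_{\mathcal W}\big(\mathbf w_l+2\eta\sigma^{-2}\Phi_l^\top\mathbf p_l\big),\qquad p_{li}=\mathbf 1\big((\Phi_l\mathbf w_l)_i<\gamma-\eta\big).$$

Let $\bar{\mathbf w}$ be the average of $\mathbf w_1,\dots,\mathbf w_N$, and predict by minimizing $L_{\gamma-\eta}(\mathbf x,\cdot,\bar{\mathbf w})$. Training requires no inference. The analysis combines Theorem 4.1 with the standard perceptron and online-to-batch arguments [Cesa-Bianchi *et al.*, 2004].

**Theorem 4.4.** *For $\delta\in(0,1)$, put*

$$\alpha=\frac1T\min_{\mathcal W}\mathcal L_\gamma,\qquad\varepsilon=\frac{\sigma^2\Lambda^2\log(2/\delta)}{T^2N}.$$

*With probability at least $1-\delta$, if $\rho(\bar{\mathbf w})\le\gamma-T$, then*

$$\Pr(\hat{\mathbf y}\ne\mathbf y)\le\mathbb E\,d_H(\hat{\mathbf y},\mathbf y)\le(1+10\kappa)\alpha+\frac{100\varepsilon}\kappa.$$

*For the best $\kappa$, the right side is $\alpha+O(\sqrt{\alpha\varepsilon}+\varepsilon)$.*

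*Proof.* Let $\mathbf w_*$ minimize $\mathcal L_\gamma$ on $\mathcal W$, and write $L^l$ for the loss on example $l$. Projection is nonexpansive, and $\|\Phi_l^\top\mathbf p_l\|^2\le\sigma^2\sum_ip_{li}$. Therefore

$$\begin{aligned}\|\mathbf w_{l+1}-\mathbf w_*\|^2-\|\mathbf w_l-\mathbf w_*\|^2&\le\frac{4\eta}{\sigma^2}\sum_ip_{li}\big((\Phi_l\mathbf w_l)_i+\eta-(\Phi_l\mathbf w_*)_i\big)\\&\le\frac{4\eta}{\sigma^2}\big(L^l_\gamma(\mathbf w_*)-L^l_{\gamma-\eta}(\mathbf w_l)\big).\end{aligned}$$

Summing gives $\sum_lL^l_{\gamma-\eta}(\mathbf w_l)\le\sum_lL^l_\gamma(\mathbf w_*)+\sigma^2\Lambda^2/(4\eta)$.

Apply Lemma 4.3 conditionally on the past, with $s=\pm\kappa/M$, and use Markov's inequality on the resulting exponential supermartingales. With probability at least $1-\delta$, both of the following hold:

$$(1-\kappa)\sum_l\mathcal L_{\gamma-\eta}(\mathbf w_l)\le\sum_lL^l_{\gamma-\eta}(\mathbf w_l)+\frac M\kappa\log\frac2\delta,$$

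$$\sum_lL^l_\gamma(\mathbf w_*)\le(1+\kappa)N\mathcal L_\gamma(\mathbf w_*)+\frac M\kappa\log\frac2\delta.$$

By convexity and $T\le\gamma$, these three inequalities give

$$(1-\kappa)\mathcal L_{\gamma-\eta}(\bar{\mathbf w})\le T\big((1+\kappa)\alpha+25\varepsilon/\kappa\big).$$

Theorem 4.1 at margin $\gamma-\eta$ gives $(1-\kappa)T\,\mathbb Ed_H\le\mathcal L_{\gamma-\eta}(\bar{\mathbf w})$. The bound follows because $(1+\kappa)/(1-\kappa)^2\le1+10\kappa$ and $(1-\kappa)^{-2}\le4$. For the last claim, take $\kappa=\min(\frac12,\sqrt{\varepsilon/\alpha})$. □

The condition on $\bar{\mathbf w}$ holds automatically if $\mathcal W$ lies in the convex set $\{\rho\le\gamma-T\}$.

To compare with [Miao and Rao, 2009, Theorem 4.4], let $\mathcal W$ be the ball whose radius is the norm of the risk minimizer. Their bound has the form $\alpha+O(\sqrt\varepsilon)$, with $dB^2$ in place of $\sigma^2$ and $\rho_1$ in place of $\rho$. Ours counts every wrong label and has rate $1/N$ when $\alpha=0$. It concerns the one-pass learner above, whereas theirs concerns the regularized empirical minimizer.

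## 5 Conclusions and Future Work

We have determined the optimal remainder in the large margin likelihood bound, including its leading constant at large margins, for Boltzmann machines of every size and order. The remainder is quadratic in the probability of flipping a unit, and disjoint pairs are asymptotically the worst case.

Two questions remain open. We have not proved that $c=1$ is valid at every margin for machines of order three or more. Our results place the best universal constant between $1$ and $4$. It would also be useful to have tight, efficiently checkable curvature bounds at higher orders, so that Optimization Problem 3.6 can use the full strength of Theorem 3.4.
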